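\documentclass[a4paper,oneside]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage[a4paper,margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\suc}{\mathrm{succ}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title{Metastability of arbitrarily high computable complexity\\ for methods built from two resolvents}
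\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Halpern-type methods for approximating common zeros of two maximal monotone operators, in which the iterated map is a fixed finite expression in the two resolvents and rational affine combinations. The composition of the resolvents is the simplest example. With anchoring weights $1/(n+2)$, we determine the possible worst-case iteration complexities of those methods which always converge strongly to the nearest common zero. Up to elementary equivalence, they are exactly the running times of the Turing machines that halt on every input. Each such method has a computable uniform rate of metastability, but for every computable function there is one whose uniform rates all eventually exceed that function. In particular, a primitive recursive rate need not exist. Furthermore, every consistent recursively axiomatized extension of ZFC fails to prove the convergence of one of these methods. The worst cases range over all Hilbert spaces, and the slow methods are specially constructed and use negative coefficients.
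\end{abstract}

\section{Introduction}

In this paper we determine how large the effective bounds for a strongly convergent method built from two resolvents can be.

Let $\A,\B$ be maximal monotone operators on a real Hilbert space $H$ with $S:=\A^{-1}(0)\cap\B^{-1}(0)\neq\emptyset$. Applying their resolvents alternately gives a sequence which converges weakly to a point of $S$ \cite{BCR}. Boikanyo and Moro\c{s}anu \cite{BM} added an anchor $u\in H$ in the manner of Halpern \cite{Hal}:
\begin{equation}\label{MAR}\tag{\textsf{MAR}}
\begin{cases}
y_{2n+1}=J^{\A}_{\beta_n}(\alpha_nu+(1-\alpha_n)y_{2n})\\
y_{2n+2}=J^{\B}_{\mu_n}(\lambda_nu+(1-\lambda_n)y_{2n+1}).
\end{cases}
\end{equation}
Under suitable conditions on the parameters, they proved strong convergence to the projection $P_Su$. Dinis and Pinto \cite{DP} made this theorem effective by computing a \emph{rate of metastability} in the sense of Tao \cite{Tao}. For a sequence $(x_n)$ this is a functional $\Gamma$ such that, for all $k\in\N$ and all nondecreasing $f:\N\to\N$,
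\begin{equation}\label{e:meta}
\exists n\leq\Gamma(k,f)\ \forall i,j\in[n,f(n)]\ \left(\norm{x_i-x_j}\leq\frac1{k+1}\right).
\end{equation}
Their rate is independent of the space and the operators. It is also primitive recursive, although the original proof uses weak compactness. Such an outcome is typical of the proof mining program \cite{K08,K11,FLP}, and Kohlenbach has called the phenomenon \emph{proof-theoretic tameness} \cite{K20}. Since it is established for one algorithm at a time, one would like to know whether it is a property of resolvent methods as such. Does every strongly convergent method assembled from the ingredients of \eqref{MAR} have bounds of low complexity?

To make the question precise, put $J^\A:=(\Id+\A)^{-1}$ and $J^\B:=(\Id+\B)^{-1}$. A \emph{resolvent term} is a finite expression obtained from one variable by applying $J^\A$, applying $J^\B$, and forming affine combinations with rational coefficients. Given $\A$ and $\B$, a term defines a map $T:H\to H$ and the iteration
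\begin{equation}\label{HT}\tag{$\mathsf{H}_T$}
x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n,
\end{equation}
where $(\alpha_n)\subset(0,1)$. For $T=J^\B J^\A$, the points $Tx_n$ are the even iterates of \eqref{MAR} with $\beta_n=\mu_n=1$ and $\lambda_n=0$. Averages, reflections and the Douglas--Rachford map are also terms. The usual conditions on the weights are
\begin{enumerate}[($C_1$)]
\item $\lim\alpha_n=0$,
\item $\sum_{n=0}^\infty\alpha_n=\infty$.
\end{enumerate}

An \emph{instance} is a tuple $(H,\A,\B,u,x_0)$ with $S\neq\emptyset$. It is \emph{normalized} if $\norm{u-q}\leq1$ and $\norm{x_0-q}\leq1$ for some $q\in S$. The next three notions refer to the fixed weights $\alpha_n=1/(n+2)$.
\begin{itemize}
\item The term $T$ is \emph{convergent} if \eqref{HT} converges strongly to $P_Su$ in every instance.
\item A \emph{uniform rate of metastability} for $T$ is a functional satisfying \eqref{e:meta} in every normalized instance.
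\item The \emph{complexity} $\kappa_T(k)$ is the least $n$ such that every normalized instance has an index $i\leq n$ with $\res(x_i)\leq1/(k+1)$, where $\res(x):=\max\{\|x-J^\A x\|,\|x-J^\B x\|\}$.
\end{itemize}
For nondecreasing $F,G:\N\to\N$, write $F\preceq G$ if there is a Kalm\'ar elementary function $E$ with $F(k)\leq E(k+G(E(k)))$ for all $k$. Call $F$ and $G$ \emph{elementarily equivalent} if $F\preceq G\preceq F$. The \emph{running time} of a Turing machine at $k$ is the total number of its steps on the inputs $0,\dots,k$. Finally, let $\suc(n):=n+1$.

\begin{theorem}\label{t:intro}
~
\begin{enumerate}[$(i)$]
\item Every convergent term has a finite computable complexity and a computable uniform rate of metastability.
\item Up to elementary equivalence, the complexities of convergent terms are exactly the running times of the Turing machines that halt on every input.
\item For every computable $G:\N\to\N$ there is a convergent term $T$ such that, for all large $k$, we have $\kappa_T(k)>G(k)$ and $\Gamma(k,\suc)>G(k)$ for every uniform rate of metastability $\Gamma$.
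\item For every consistent recursively axiomatized extension of $\mathrm{ZFC}$ there is a convergent term whose convergence is not provable in that theory.
\end{enumerate}
The terms constructed for $(ii)$--$(iv)$ are quasi-nonexpansive with fixed point set $S$. For them, \eqref{HT} converges strongly to $P_Su$ whenever $(C_1)$ and $(C_2)$ hold.
\end{theorem}

So the question has a negative answer, and computability is the only general limit on the growth of the bounds. For instance, some method satisfies a convergence theorem of the same form as that of \cite{BM}, and yet has no uniform rate of metastability which is primitive recursive in the sense of Kleene or of G\"odel.

Let us compare this with earlier work. Rates of convergence for fixed point iterations can be noncomputable \cite{Neu}, and the norm convergence of a splitting method can be arbitrarily slow \cite{DY}. Those results concern the distance to the limit for suitably chosen operators. They do not affect residuals or metastability, which are the usual remedies for them. Stability is undecidable for several classes of explicitly given nonlinear systems, such as saturated linear systems \cite{BBKT}, linear model predictive control \cite{Lof} and polynomial vector fields \cite{Kor}. There the nonlinearity is known and can be made to compute. A resolvent term must work for all operators, keeps no memory besides $x_n$, and can neither branch nor evaluate an inner product. Part $(i)$ is the easy part of the theorem. It combines the compactness principle of Avigad and Iovino \cite{AI} with the description of worst cases by Gram matrices used in performance estimation \cite{DT,RTBG}.

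The idea behind the other parts is to place the computation in the inner products between vectors produced at different iterations. We attach to a counter machine a term which makes progress towards $S$ unless the operators pass a finite list of tests. If the tests are passed for a long time, then monotonicity forces the inner products at time difference $k$, as a function of $k$, to follow the run of the machine. At each visit to a marked state, the squared distance of the orbit from a reference point must grow by a multiple of the squared residual. The orbit is bounded, so after $m$ visits the squared residual is $O(1/m)$. Conversely, suitable operators pass the tests until the $m$-th visit while the residual is only polynomially small in $m$.

The paper is organized as follows. Section~\ref{s:prelim} collects the tools, proves part $(i)$ and encodes machines by linear inequalities. In Section~\ref{s:term} we define the term and state the main result with its bounds (Theorem~\ref{t:main}). The upper and lower bounds are proved in Section~\ref{s:meta}. Section~\ref{s:plain} treats iterations without an anchor, including proximal methods for convex minimization, and Section~\ref{s:final} discusses the scope of the results.

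\section{Preliminaries}\label{s:prelim}

\subsection{Monotone operators and resolvent terms}

We identify operators with their graphs and use the following standard facts \cite{BC}. Every monotone subset of $H\times H$ extends to a maximal monotone operator $\A$. Its resolvent is defined on all of $H$, and
\[(a,a^*)\in\A\iff J^\A(a+a^*)=a.\]
The maps $J^\A$, $\Id-J^\A$ and $2J^\A-\Id$ are nonexpansive, and every nonexpansive self-map of $H$ has the last form. If $y_n\rightharpoonup y$ and $y_n-J^\A y_n\to0$, then $0\in\A y$ (demiclosedness). Comparing $(a,a^*)\in\A$ with $(J^\A z,z-J^\A z)$ gives, as in \cite[Lemma~2.20]{DP},
\begin{equation}\label{e:approx}
\ip{a-z,a^*}\geq-\|z-J^\A z\|\left(\|a-J^\A z\|+\norm{a^*}\right).
\end{equation}

A \emph{difference} is a rational linear combination of terms whose coefficients add up to $0$. Thus the sum of a term and a difference is a term. Terms fix each point of $S$, and differences vanish on $S$. Both have Lipschitz constants which can be computed from their coefficients and do not depend on $H,\A,\B$. The iteration \eqref{HT} commutes with translations and dilations of the instance. In particular, we may always move a common zero to the origin.

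\subsection{Quantitative notions}

The following finitary substitute for the metric projection is \cite[Lemma~2.23]{DP} with $N=2$ and $R=1$. The argument goes back to \cite{K11,FLP}.

\begin{lemma}\label{l:proj}
There is a functional $\zeta$, primitive recursive in the sense of Kleene, with the following property. Let $0\in S$, $\norm u\leq1$, $k\in\N$, and let $F:\N\to\N$ be nondecreasing. Then there are $l\leq\zeta(k,F)$ and $z\in H$ with $\norm z\leq2$ and $\res(z)\leq1/(F(l)+1)$ such that
\[\norm y\leq2\ \wedge\ \res(y)\leq\frac1{l+1}\ \Longrightarrow\ \ip{u-z,y-z}\leq\frac1{k+1}.\]
\end{lemma}

\begin{proposition}\label{p:computable}
A convergent term $T$ has a computable uniform rate of metastability. Its complexity $\kappa_T(k)$ is finite and can be computed in time elementary in $k+\kappa_T(k)$.
\end{proposition}
\begin{proof}
Consider normalized instances with $q=0$. List $u$, $x_0$ and the outputs of all the resolvent calls made in computing the iterates and their residuals. The argument of each call is a fixed rational linear combination of earlier vectors in the list. A matrix is the Gram matrix of such a list if and only if it is positive semidefinite and expresses the following conditions: $\norm u,\norm{x_0}\leq1$, and for each of the two operators the pairs (output, argument minus output), together with $(0,0)$, form a monotone set. Sufficiency follows by taking maximal monotone extensions. The same description applies to finite initial parts of the list.

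Consequently, the assertion that a given $b$ is not a valid bound in \eqref{e:meta}, for given $k$ and $f$, is an existential sentence about the real field. So is the assertion $\kappa_T(k)>b$, and this sentence has size polynomial in $k+b$. Such sentences are decidable in exponential time \cite{Ren}. It remains to see that the searches through $b=0,1,\dots$ terminate.

Otherwise choose a counterexample for each $b$. Each entry of the Gram matrix is bounded independently of the instance, so a subsequence converges entrywise. The limit satisfies the conditions above and hence comes from a normalized instance. In this instance either every interval $[n,f(n)]$ contains $i,j$ with $\norm{x_i-x_j}\geq1/(k+1)$, or $\res(x_n)\geq1/(k+1)$ for all $n$. Both contradict $x_n\to P_Su$.
\end{proof}

\subsection{Counter machines and linear inequalities}

\begin{definition}
A \emph{machine} has a finite set $Q$ of states, some of which are \emph{marked}, an unmarked initial state $s_0$, and a finite nonempty set of counters, initially zero. At step $j\geq0$, in state $s_j$, it observes which counters are zero. It then adds a number $\mathrm{upd}(s_j,\pi)\in\{-1,0,1\}$ to each counter $\pi$ and moves to a state $s_{j+1}$ determined by $s_j$ and the observation. We consider only machines whose counters never become negative. For $m\geq1$, let $\tau(m)$ be the $m$-th smallest $j$ for which $s_j$ is marked, with $\tau(m):=\infty$ if there is none.
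\end{definition}

Note that $\tau(m)\geq m$. Ordinary counter programs take this form when each decrement is preceded by a test, and they simulate Turing machines with an elementary overhead \cite{Min}.

\begin{notation}
We fix a machine. The letter $C$ denotes positive integers which can be computed from the machine and may change from line to line. Numbered constants keep their values.
\end{notation}

We store the counters in one integer, following Minsky \cite{Min} and Conway \cite{Con}. Label the counters by distinct primes, let $P$ be the product of the labels, and put
\[a_s:=(4P+1)\prod_\pi\pi^{\mathrm{upd}(s,\pi)},\qquad N_0:=1,\qquad N_{j+1}:=a_{s_j}N_j,\qquad t_j:=\sum_{i<j}N_i.\]
Each $N_j$ is an integer, and counter $\pi$ is nonzero at the beginning of step $j$ exactly when $\pi\mid N_j$. Hence we can compute a table $\nu:Q\times\Z/P\Z\to Q$ with $s_{j+1}=\nu(s_j,N_j\bmod P)$. As $4<a_s\leq5P^2$, we have
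\begin{equation}\label{e:phases}
2^j-1\leq t_j<N_j\leq(5P^2)^j,\qquad t_{j+1}<2N_j,\qquad\sum_{j\geq1}\frac1{N_j}\leq\frac13.
\end{equation}
The $N_j$ integers in $[t_j,t_{j+1})$ form \emph{phase} $j$.

The next lemma describes the run by one system of linear inequalities between consecutive vectors. Such systems are known as linear-constraint loops, and \cite{BGOW} surveys them and their connection with counter programs. We need a version with square-summable solutions and with control of errors.

\begin{lemma}\label{l:loop}
One can compute $d\in\N$, a finite set $\mathcal L$ of rational linear forms on $\R^d\times\R^d$, a rational linear form $h$ on $\R^d$, and $g^\circ\in\Q^d$ with $h(g^\circ)=0$, such that the following hold.
\begin{enumerate}[$(i)$]
\item There is a sequence $(\bar g_k)_{k\in\Z}$ in $\R^d$ with $\bar g_0=g^\circ$ and $\ell(\bar g_k,\bar g_{k+1})\leq0$ for all $k\in\Z$ and $\ell\in\mathcal L$. Each of its coordinates has norm at most $1$ in $\ell^2(\Z)$, and
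\[h(\bar g_k)=\begin{cases}-3/|k|&\text{if }k<0,\\ 1/N_j&\text{if $k$ is in phase $j$ and $s_j$ is marked},\\0&\text{otherwise}.\end{cases}\]
\item Let $\tau(m)<\infty$, $t:=t_{\tau(m)+1}$ and $\mu,\delta\geq0$. Suppose that $g_0,\dots,g_t\in\R^d$ satisfy $\norm{g_0-\mu g^\circ}_\infty\leq\delta$ and $\ell(g_k,g_{k+1})\leq\delta$ for all $k<t$ and $\ell\in\mathcal L$. Then
\[\sum_{k<t}h(g_k)\geq m\mu-C^t\delta.\]
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Configurations.} Put $\theta:=4^{-P}$, so that every $\theta^{a_s}$ is rational. A configuration $z$ assigns to each \emph{cell} $(s,i)\in Q\times\Z/P\Z$ two vectors in $\R^5$, a \emph{go vector} and a \emph{stop vector}. Their sum is the \emph{content} of the cell. We write these vectors as $(X_0,X_1,X_2,Y_1,Y_2)$. Let $z\to z'$ mean the following.
\begin{itemize}
\item All vectors of $z$ satisfy $0\leq X_1,X_2,Y_1,Y_2\leq X_0$. Its go vectors satisfy $X_1\leq\theta X_0$, and its stop vectors satisfy $X_1=X_2=X_0$.
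\item The content of each cell of $z'$ is the sum of the contributions it receives from $z$. The go vector at $(s,i)$ contributes
\[(X_0,\ \theta^{-1}X_1,\ \theta^{-2}X_2,\ \theta^{a_s}Y_1,\ \theta^{2a_s}Y_2)\]
to the cell $(s,i+1)$. With $s':=\nu(s,i+1)$, the stop vector at $(s,i)$ contributes
\[a_s^{-1}(X_0,\ Y_1,\ Y_2,\ \theta^{a_{s'}-1}X_0,\ \theta^{2a_{s'}-2}X_0)\]
to the cell $(s',0)$.
\end{itemize}
For $k=t_j+i$ with $0\leq i<N_j$, let $\bar z_k$ have the single nonzero vector
\[N_j^{-1}(1,X,X^2,Y,Y^2),\qquad X:=\theta^{N_j-1-i},\quad Y:=\theta^{a_{s_j}(i+1)-1}.\]
It is placed at $(s_j,i\bmod P)$, as a go vector if $i<N_j-1$ and as a stop vector otherwise. Substitution shows that $\bar z_k\to\bar z_{k+1}$.

\emph{Uniqueness.} We claim that if $t$ is one of the numbers $t_j$ and $\mu\bar z_0=z_0\to z_1\to\dots\to z_t$, then $z_k=\mu\bar z_k$ for all $k<t$. Assume inductively that $z_{t_j}$ has the same contents as $\mu\bar z_{t_j}$, where $t_{j+1}\leq t$. For $i<N_j$ put $b_i:=\theta^{-(N_j-1-i)}$, and let $E_i$ be the sum of
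\[V_i:=X_0-2b_iX_1+b_i^2X_2\]
over all vectors of $z_{t_j+i}$. Then $E_0=0$.

Let $i<N_j-1$, so that $b_{i+1}=\theta b_i\geq1$. The value of $V_i$ at a go vector equals the value of $V_{i+1}$ at its contribution. At a stop vector we have $V_i=(b_i-1)^2X_0\geq9b_{i+1}^2X_0$, whereas the value of $V_{i+1}$ at its contribution is at most $2b_{i+1}^2X_0$. Hence $E_{i+1}\leq E_i$, and the inequality is strict if some stop vector is nonzero. For $i=N_j-1$ we have $b_i=1$, so $V_i$ vanishes at stop vectors and is at least $X_0/2$ at go vectors. Therefore
\[0\leq E_{N_j-1}\leq\dots\leq E_0=0.\]
It follows that all stop vectors vanish before the last step of the phase, and that all go vectors vanish at the last step. This determines the configurations in phase $j$ and the contents of $z_{t_{j+1}}$, and proves the claim.

\emph{Proof of $(i)$.} The relation $z\to z'$ is a finite system of rational homogeneous inequalities $\ell_0(z,z')\leq0$. Scale them so that $\ell_0(0,\bar z_0)\leq1$. Add one real coordinate and write $g=(z,\sigma)$. Let $\mathcal L$ consist of the forms $\ell_0(z,z')-\sigma$ and the form $\sigma'-2\sigma$. Let $W(z)$ be the sum of the coordinates $X_0$ over all cells with a marked state, and put
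\[h(z,\sigma):=2W(z)-6\sigma,\qquad \bar g_k:=\begin{cases}\frac12(\bar z_k,0)&k\geq0,\\ \frac12(0,1/|k|)&k<0,\end{cases}\qquad g^\circ:=\bar g_0.\]
The required inequalities hold, at $k=-1$ because of the scaling, and $h$ takes the stated values. The square sum of each coordinate is at most $\frac14\sum_{j\geq0}N_j^{-1}<1$ or $\pi^2/24<1$.

\emph{Proof of $(ii)$.} First let $\delta=0$. Then $\sigma_0=0$, so $\sigma_k\leq0$ for all $k$, and so $z_k\to z_{k+1}$. By uniqueness $z_k=\frac\mu2\bar z_k$ for $k<t$, which gives $\sum_{k<t}h(g_k)\geq m\mu$.

Now regard $m\mu-\sum_{k<t}h(g_k)$ as a linear form in the at most $Ct$ real variables $\mu,g_0,\dots,g_t$. By Farkas' lemma and Carath\'eodory's theorem, it is a nonnegative combination of linearly independent forms chosen among $-\mu$, the coordinates of $\pm(g_0-\mu g^\circ)$, and the $\ell(g_k,g_{k+1})$. After multiplication by a common denominator, these forms have integer coefficient vectors of Euclidean norm at most $C$. The form being represented has norm at most $Ct$, since $m\leq t$. Cramer's rule and Hadamard's inequality therefore bound the sum of the multipliers by $C^t$. Evaluating the combination gives $(ii)$.
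\end{proof}

\section{The term attached to a machine}\label{s:term}

\subsection{Definition and main result}

Let $d,\mathcal L,h,g^\circ$ be as in Lemma~\ref{l:loop}. Linear forms are applied to tuples of vectors in the obvious way, with values in $H$. We use a positive integer $K$ which depends only on these data. Its value is fixed in the proof of Proposition~\ref{p:orbit}. Put
\[R:=2J^\A-\Id,\qquad p:=J^\A x,\qquad r:=x-p.\]
A dash on an expression means that $Rx$ is substituted for $x$. Since $x=p+r$, $Rx=p-r=p'+r'$ and $R$ is nonexpansive,
\[p'-p=-r-r',\qquad\norm{r'}\leq\norm r.\]
For a term $\beta$, called the \emph{base}, and a difference $a$, define the difference
\[\Phi_\beta(a):=R(\beta+a)-R(\beta).\]
It satisfies $\norm{\Phi_\beta(a)}\leq\norm a$. The \emph{free bases} are the terms $p+2Kir$ for $i=1,2,\dots$. Each occurrence below of $\Phi$ without a subscript uses the free base with the least index not used before.

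\medskip\noindent\emph{Step 1: auxiliary vectors.} Using $d+2$ free bases, put
\[v:=\Phi(r),\qquad e:=\Phi(r),\qquad w^i:=\Phi(r)\quad(1\leq i\leq d).\]
Let $w:=(w^1,\dots,w^d)$, $D:=2d+6$ and
\[(Z_1,\dots,Z_D):=(r,v,e,w,r',v',e',w').\]
Then $\norm{Z_i}\leq\norm r$ for all $i$.

\medskip\noindent\emph{Step 2: tests.} A test consists of a base $\beta$ and a pair $(a,b)$ of rational linear combinations of the $Z_i$. Its \emph{defect} is $b-\Phi_\beta(a)$. We use the following tests.
\begin{enumerate}[($T_1$)]
\item With base $p+2Kv$: the pairs $(-r-r',-r-r')$, $(e,e)$, and $(\ell(w,w'),-\ell(w,w'))$ for $\ell\in\mathcal L$.
\item With base $p+e+4Kv$: the pairs $(e'-e-r-r',\,e'-e-r-r')$ and $(h(w)-r,\,r-h(w))$.
\item Each with a new free base: the pairs $(X+Y,X-Y)$ and $(X-Y,X+Y)$, where $(X,Y)$ runs through
\[(v'-v,v'-v),\quad(e+r,e-r),\quad(e,r),\quad(e,w^i-g^\circ_ie),\quad(r+r',(w^i)')\qquad(1\leq i\leq d).\]
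\end{enumerate}
Number the tests by $j\geq1$, with pairs $(a_j,b_j)$ and defects $\rho_j$. By construction,
\begin{equation}\label{e:balanced}
\sum_{j\geq1}\norm{a_j}^2=\sum_{j\geq1}\norm{b_j}^2.
\end{equation}
The operator $\B$ enters through
\[b_0:=v,\qquad\rho_0:=(\Id-J^\B)(p+v).\]

\medskip\noindent\emph{Step 3: correction.} Write $b_j=\sum_ib_{ji}Z_i$ for $j\geq0$, and let $\eta:=(2+2\sum_{j,i}b_{ji}^2)^{-1}$. Put
\[\widehat Z_i:=Z_i-\eta\sum_{j\geq0}b_{ji}\rho_j,\qquad\widehat p:=p-\frac\eta D\rho_0,\qquad y:=\frac1D\Big(\widehat Z_1+\sum_{i=2}^D\Phi(\widehat Z_i)\Big).\]
The term attached to the machine is
\begin{equation}\label{e:T}
Tx:=J^\A(\widehat p+y)-y.
\end{equation}

\begin{theorem}\label{t:main}
The term $T$ and a positive integer $c$ with the following properties can be computed from the machine.
\begin{enumerate}[$(a)$]
\item In every instance, the fixed point set of $T$ is $S$, and $\norm{Tx-q}\leq\norm{x-q}$ for all $x\in H$ and $q\in S$.
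\item Suppose that $\tau(m)<\infty$ for all $m$. Then, under $(C_1)$ and $(C_2)$, the iteration \eqref{HT} converges strongly to $P_Su$ in every instance. With
\[L(k):=2^{2^{c\,\tau(c(k+1)^2)}}\]
we have $\kappa_T(k)\leq cL(k)^2$. A uniform rate of metastability is $\Gamma(k,f):=M(\zeta(24(k+1)^2,F))$, where $\zeta$ is as in Lemma~\ref{l:proj} and
\[M(l):=c(k+1)^2L(l)^2,\qquad F(l):=c(k+1)^2\big(f(M(l))+1\big).\]
\item If $\tau(m)<\infty$ and $\alpha_n=1/(n+2)$, then in some normalized instance
\[\min\{\norm{x_{n+1}-x_n},\res(x_n)\}\geq\frac1{cm^8}\qquad\text{for all }n<2^{\tau(m)}.\]
\item If $\tau(m)=\infty$ for some $m$, then for every $(\alpha_n)\subset(0,1)$ satisfying $(C_1)$ there is an instance, on a separable Hilbert space, with $\norm{x_{n+1}-x_n}\geq2$ for all $n$.
\end{enumerate}
\end{theorem}

\subsection{A descent inequality}

Define the \emph{loss} at $x$ by
\[\Lambda(x):=\norm{Tx-Rx}^2+\sum_{j\geq0}\norm{\rho_j}^2.\]

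\begin{lemma}\label{l:descent}
There is a constant $C_1$ such that
\[\norm{Tx-z}^2\leq\norm{x-z}^2-\frac{\Lambda(x)}{C_1}+C_1\res(z)\]
holds if $z\in S$ and $x\in H$, and also if $0\in S$, $\norm x\leq1$ and $\norm z\leq2$.
\end{lemma}
\begin{proof}
Put $\widetilde p:=J^\A(\widehat p+y)$ and $\widetilde r:=\widehat p+y-\widetilde p$, so that $Tx=\widehat p-\widetilde r$. The pairs $(p,r)$ and $(\widetilde p,\widetilde r)$ belong to $\A$, and $(p+v-\rho_0,\rho_0)$ belongs to $\B$. By \eqref{e:approx}, each of these pairs $(a,a^*)$ satisfies $\ip{a-z,a^*}\geq-\varepsilon$, where $\varepsilon:=C\res(z)$. In particular,
\begin{equation}\label{e:d1}
\norm{p-z}^2+\norm r^2\leq\norm{x-z}^2+2\varepsilon.
\end{equation}
For $j\geq1$ we have $\norm{b_j-\rho_j}^2\leq\norm{a_j}^2$. Summing and using \eqref{e:balanced} gives $2\sum_{j\geq1}\ip{\rho_j,b_j}\geq\sum_{j\geq1}\norm{\rho_j}^2$. The pair in $\B$ gives $\ip{\rho_0,p-z+b_0}\geq\norm{\rho_0}^2-\varepsilon$. With $\Sigma:=\sum_{j\geq0}\norm{\rho_j}^2$, expanding the squares and using the Cauchy--Schwarz inequality yields
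\begin{equation}\label{e:d2}
\begin{split}
\norm{\widehat p-z}^2+\frac1D\sum_i\|\widehat Z_i\|^2
&\leq\norm{p-z}^2+\norm r^2-\frac\eta D\Sigma+\frac{\eta^2}D\Big(1+\sum_{j,i}b_{ji}^2\Big)\Sigma+2\varepsilon\\
&=\norm{p-z}^2+\norm r^2-\frac\eta{2D}\Sigma+2\varepsilon.
\end{split}
\end{equation}
The vector $y$ is an average of $D$ vectors, so the variance identity gives
\begin{equation}\label{e:d3}
\norm y^2\leq\frac1D\sum_i\|\widehat Z_i\|^2-\frac1D\|\widehat Z_1-y\|^2.
\end{equation}
Finally, since $\widehat p-z=(\widetilde p-z)+\widetilde r-y$,
\begin{equation}\label{e:d4}
\norm{Tx-z}^2=\norm{\widehat p-z}^2+\norm y^2-\norm{y-\widetilde r}^2-2\ip{\widetilde p-z,\widetilde r}.
\end{equation}
Combining \eqref{e:d1}--\eqref{e:d4}, we obtain
\[\norm{Tx-z}^2\leq\norm{x-z}^2-\frac\eta{2D}\Sigma-\frac1D\|\widehat Z_1-y\|^2-\norm{y-\widetilde r}^2+6\varepsilon.\]
The lemma follows, because
\[Tx-Rx=(\widehat p-p)+(r-\widehat Z_1)+(\widehat Z_1-y)+(y-\widetilde r)\]
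and the first two summands have norm at most $C\sqrt\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}$(a)$]
The inequality is contained in Lemma~\ref{l:descent}, and $T$ fixes $S$. If $Tx=x$, the lemma gives $\Lambda(x)=0$. Then $Rx=x$, so $r=v=0$, and $x-J^\B x=\rho_0=0$. Hence $x\in S$.
\end{proof}

\subsection{From small losses to a small residual}

\begin{proposition}\label{p:sound}
Let $0\in S$, $\tau(m)<\infty$, $t:=t_{\tau(m)+1}$ and $0\leq\delta\leq1$. Suppose that points $x_0,\dots,x_t$ of the unit ball satisfy $\Lambda(x_k)\leq\delta^2$ and $\norm{x_{k+1}-Tx_k}\leq\delta$ for $k<t$. Then
\[\res(x_0)^2\leq\frac Cm+C^t\delta.\]
\end{proposition}
\begin{proof}
We have $\norm{x_{k+1}-Rx_k}\leq2\delta$, and hence $\|x_k-R^kx_0\|\leq2k\delta$. The defects are Lipschitz, so their values at $R^kx_0$ have norm at most $Ct\delta$ for $k<t$. Let $p_k,r_k,v_k,e_k,w_k$ be the values of $p,r,v,e,w$ at $R^kx_0$. All these vectors lie in the unit ball, and the dashed expressions at $R^kx_0$ take the values with index $k+1$. We write $\approx$ and $\lesssim$ for relations which hold up to an additive error $Ct^2\delta$. Throughout, $k<t$.

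The two tests for a pair $(X,Y)$ in $(T_3)$ give $\norm{X+Y}\approx\norm{X-Y}$, and so $\ip{X,Y}\approx0$. Thus
\begin{equation}\label{e:local}
\norm{e_k}^2\approx\norm{r_k}^2,\quad\ip{e_k,r_k}\approx0,\quad\ip{e_k,w_k^i}\approx g_i^\circ\norm{e_k}^2,\quad\ip{p_{k+1}-p_k,w^i_{k+1}}\approx0.
\end{equation}
One of the defects in $(T_3)$ is $2(v'-v)$, so $\norm{v_{k+1}-v_k}\leq Ct\delta$. Together with the first test in $(T_1)$, this shows that $o_k:=R(p_k+2Kv_k)-p_k$ changes by at most $Ct\delta$ at each step. Hence $v_k\approx v_0$ and $o_k\approx o_0$.

Put $\bar x:=p_0+e_0$, and let $b:=\ell(w_k,w_{k+1})$ with $\ell\in\mathcal L$. The other tests in $(T_1)$ give
\[R(\bar x+2Kv_0)\approx\bar x+o_0,\qquad R(p_k+b+2Kv_0)\approx p_k-b+o_0.\]
Since $R$ is nonexpansive, $\norm{\bar x-p_k+b}\lesssim\norm{\bar x-p_k-b}$. Therefore
\begin{equation}\label{e:lag1}
\ip{\bar x-p_k,\ell(w_k,w_{k+1})}\lesssim0.
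\end{equation}
In the same way, the first test in $(T_2)$ shows that $\widetilde o_k:=R(p_k+e_k+4Kv_k)-p_k-e_k$ satisfies $\widetilde o_k\approx\widetilde o_0$. With $b:=h(w_k)-r_k$, the second test gives
\[R(p_k+e_k+b+4Kv_0)\approx p_k+e_k-b+\widetilde o_0.\]
Comparing this with $R(\bar x+4Kv_0)=\bar x+\widetilde o_0$, we obtain
\begin{equation}\label{e:lag2}
\ip{\bar x-p_k-e_k,h(w_k)-r_k}\lesssim0.
\end{equation}

Now put $\mu:=\norm{e_0}^2$ and $g_k:=(\ip{\bar x-p_k,w_k^i})_{1\leq i\leq d}$, including $k=t$. By \eqref{e:local} and \eqref{e:lag1},
\[g_0\approx\mu g^\circ,\qquad\ell(g_k,g_{k+1})\lesssim0.\]
Since $h(g^\circ)=0$, \eqref{e:local} also gives $\ip{e_k,h(w_k)-r_k}\approx0$. So \eqref{e:lag2} becomes
\[h(g_k)\lesssim\ip{\bar x-p_k,r_k}=\tfrac14\left(\|R^{k+1}x_0-\bar x\|^2-\|R^kx_0-\bar x\|^2\right).\]
The sum of the right-hand side over $k<t$ is at most $9/4$. Lemma~\ref{l:loop}$(ii)$ now yields $m\mu\leq9/4+C^t\delta$, and hence $\norm{r_0}^2\leq9/(4m)+C^t\delta$. Finally, $\Id-J^\B$ is nonexpansive, so
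\[\|x_0-J^\B x_0\|\leq\|(\Id-J^\B)(p_0+v_0)\|+\norm{r_0-v_0}\leq\delta+2\norm{r_0}.\qedhere\]
\end{proof}

\begin{corollary}\label{c:sound}
Suppose that $\tau$ is finite everywhere and that $c$ exceeds a suitable constant $C$. Let $0\in S$, $k\in\N$ and $L:=L(k)$. If points $x_0,\dots,x_L$ of the unit ball satisfy $\sum_{i<L}\Lambda(x_i)\leq1/L$ and $\norm{x_{i+1}-Tx_i}\leq2/L$ for $i<L$, then $\res(x_0)\leq1/(k+1)$.
\end{corollary}
\begin{proof}
Apply Proposition~\ref{p:sound} with $m:=c(k+1)^2$ and $\delta:=2/\sqrt L$. By \eqref{e:phases}, $(k+1)^2\leq t\leq(5P^2)^{2\tau(m)}$. So a large $c$ ensures that $c\geq2C$ and $L\geq16t^2C^{2t}$. Each summand in the bound is then at most $1/(2(k+1)^2)$.
\end{proof}

\section{Metastability for \texorpdfstring{\eqref{HT}}{HT}}\label{s:meta}

\subsection{Upper bounds}

In this subsection $\tau$ is finite everywhere and the instance is normalized with $q=0$. By part $(a)$, $\norm{x_n}\leq1$ and $\norm{x_{n+1}-Tx_n}\leq2\alpha_n$. The next lemma takes the place of the discussion by cases based on Maing\'e's lemma \cite{Mai} in \cite[Section~4]{DP}.

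\begin{lemma}\label{l:lyap}
Let $\norm z\leq2$, $l\in\N$ and $\varepsilon>0$. Assume that $\ip{u-z,x_n-z}\leq\varepsilon$ whenever $\res(x_n)\leq1/(l+1)$. Put $L:=L(l)$ and $\delta:=C_1\res(z)$, and suppose that $\alpha_n\leq1/(72C_1L^2)$ for $n\geq n_0$. Then there are numbers $V_n\leq9$ such that, for $n\geq n_0$,
\[V_{n+1}\leq(1-\alpha_n)V_n+2\varepsilon\alpha_n+\delta,\qquad\norm{x_{n+L+1}-z}^2\leq V_n+\sum_{i=n}^{n+L}(18\alpha_i+\delta).\]
\end{lemma}
\begin{proof}
Put $U_n:=\norm{x_n-z}^2$ and $\Lambda_n:=\Lambda(x_n)/(2C_1)$. If $\alpha_n\leq1/2$, Lemma~\ref{l:descent} and the inequality $\norm{a+b}^2\leq\norm a^2+2\ip{b,a+b}$ give
\begin{equation}\label{e:rec}
U_{n+1}\leq(1-\alpha_n)U_n-\Lambda_n+2\alpha_n\ip{u-z,x_{n+1}-z}+\delta.
\end{equation}
Let $n\geq n_0$ and $\Sigma_n:=\Lambda_n+\dots+\Lambda_{n+L}$. The inner product in \eqref{e:rec} is always at most $9$. If $\Sigma_n\leq1/(2C_1L)$, it is at most $\varepsilon$, by Corollary~\ref{c:sound} applied to $x_{n+1},\dots,x_{n+L+1}$. In both cases it is at most $\varepsilon+18C_1L\Sigma_n$. Hence
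\[U_{n+1}\leq(1-\alpha_n)U_n-\Lambda_n+\frac{\Sigma_n}{L+1}+2\varepsilon\alpha_n+\delta.\]
The numbers $W_n:=\sum_{i=0}^L\frac{L-i}{L+1}\Lambda_{n+i}$ satisfy
\[0\leq W_n\leq\Sigma_n,\qquad W_{n+1}-W_n=\frac{\Sigma_n}{L+1}-\Lambda_n.\]
So $V_n:=U_n-W_n$ satisfies the first inequality. The second follows by summing \eqref{e:rec} from $n$ to $n+L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}$(b)$]
\emph{Convergence.} After a translation and a dilation, any instance is normalized with $q=0$. Let $z:=P_Su$, so that $\norm z\leq1$, and let $\varepsilon>0$. Some $l$ satisfies the hypothesis of Lemma~\ref{l:lyap}. Otherwise weak compactness and demiclosedness would give a point $x\in S$ with $\ip{u-z,x-z}\geq\varepsilon$. By $(C_1)$ the lemma applies, with $\delta=0$. By $(C_2)$ we get $\limsup V_n\leq2\varepsilon$, and so $\limsup\norm{x_n-z}^2\leq2\varepsilon$. Thus $x_n\to P_Su$.

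\emph{Complexity.} From now on $\alpha_n=1/(n+2)$. Let $L:=L(k)$ and $n_1:=6C_1L^2$. Summing \eqref{e:rec} with $z=0$ gives $\sum_{n_1\leq n<2n_1}\Lambda(x_n)\leq6C_1$. This range consists of $6C_1L$ blocks of length $L$, and on one of them the sum is at most $1/L$. Corollary~\ref{c:sound} gives $\kappa_T(k)\leq2n_1$, which is at most $cL^2$ for large $c$.

\emph{Metastability.} Given $k$ and $f$, take $l\leq\zeta(24(k+1)^2,F)$ and $z$ from Lemma~\ref{l:proj}. Apply Lemma~\ref{l:lyap} with $\varepsilon:=1/(24(k+1)^2)$, $L:=L(l)$ and $n_0:=72C_1L^2$. Multiplying its first inequality by $n+2$ and summing, we find
\[V_n\leq\frac{9(n_0+1)}{n+1}+2\varepsilon+(n+1)\delta\qquad(n\geq n_0).\]
Its second inequality then shows that, for $i\geq2(n_0+L+1)$,
\[\norm{x_i-z}^2\leq\frac{CL^2}i+2\varepsilon+\frac{C_1(i+1)}{F(l)},\]
with $C$ independent of $c$. If $c$ is large, this applies to every $i\in[M(l),f(M(l))]$, and each summand is at most $1/(12(k+1)^2)$. So $\norm{x_i-z}\leq1/(2(k+1))$ on this interval, and \eqref{e:meta} holds with $n=M(l)\leq\Gamma(k,f)$.
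\end{proof}

\subsection{Lower bounds}

Now let the machine be arbitrary. Fix $m\geq1$ and put $t:=t_{\tau(m)}$, with $t:=\infty$ if $\tau(m)=\infty$. We first construct operators which pass the tests $(T_1)$--$(T_3)$ along an orbit of length $t$. The numbers $\gamma_n$ below will compensate for the pull of the anchor.

\begin{proposition}\label{p:orbit}
There is a constant $C_2$ such that, for every sequence $(\gamma_n)\subset[0,1/(C_2m^2)]$, there are maximal monotone operators $\A,\B$ on a separable Hilbert space, a common zero $q$, and points $u$ and $\xi_n$ satisfying
\[\norm{u-q}\leq140m,\qquad\norm{\xi_n-q}^2\leq5m,\qquad\norm{\xi_{n+1}-\xi_n}=2,\]
\[\|\xi_n-J^\A\xi_n\|=1\quad(0\leq n<t),\qquad T\xi_n=\xi_{n+1}+\gamma_n(\xi_{n+1}-u)\quad(0\leq n<t-1).\]
If all $\gamma_n$ vanish, one can take $\B=0$.
\end{proposition}
\begin{proof}
\emph{The vectors.} Let $\mathcal J$ be the set of $j<\tau(m)$ for which $s_j$ is marked. Then $0\notin\mathcal J$ and $|\mathcal J|\leq m-1$. Take a Hilbert space with an orthonormal basis consisting of vectors
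\[v,\qquad e_n,\qquad\epsilon^i_n\quad(1\leq i\leq d),\qquad\chi^j_n\quad(j\in\mathcal J\cup\{0\}),\]
where $n$ ranges over $\Z$. By \eqref{e:phases}, $\vartheta:=2-\sum_{j\in\mathcal J}2/N_j$ lies in $[4/3,2]$. With $(\bar g_k)$ from Lemma~\ref{l:loop}$(i)$, define
\[\xi_n:=\sqrt\vartheta\,\chi^0_n+\sum_{j\in\mathcal J}\sqrt{\frac2{N_j}}\sum_{i=1}^{2N_j}\chi^j_{n+i},\qquad w^i_n:=\sum_{k\in\Z}\bar g^i_ke_{n-k}+\Big(1-\sum_{k\in\Z}(\bar g^i_k)^2\Big)^{1/2}\epsilon^i_n,\]
\[p_n:=\frac{\xi_n+\xi_{n+1}}2,\qquad r_n:=\frac{\xi_n-\xi_{n+1}}2,\qquad q:=v,\qquad u:=-138m\,v.\]
The $w_n^i$ are unit vectors with $\ip{e_n,w^i_{n+k}}=\bar g^i_k$. Every $\xi_n$ is orthogonal to $v$ and to all the vectors $e_{n'}$ and $w^i_{n'}$. Moreover,
\[\phi(k):=\ip{\xi_n,\xi_{n+k}}=\vartheta\,\mathbf 1_{k=0}+\sum_{j\in\mathcal J}\max\Big\{4-\frac{2|k|}{N_j},0\Big\}.\]
Hence $\norm{r_n}=1$, the norm of $p_n$ is independent of $n$, and $\norm{p_n}^2\leq\norm{\xi_n}^2\leq4m$. This gives the first three assertions. The coefficients of the vectors $\chi^0_n$ show that, for $n\neq n'$ and integers $i,i'\geq1$,
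\begin{equation}\label{e:sep}
\norm{p_n}^2\geq\tfrac12,\qquad\norm{p_n-p_{n'}}^2\geq\tfrac12,\qquad\norm{ir_n-i'r_{n'}}^2\geq\tfrac12.
\end{equation}

The function
\[\psi(k):=\ip{p_n,r_{n+k}}=\tfrac14\big(\phi(k-1)-\phi(k+1)\big)\]
is odd. For $k\geq1$, the contribution of $j\in\mathcal J$ to $\psi(k)$ lies in $[0,1/N_j]$. It equals $1/N_j$ if $k<2N_j$, and it vanishes if $k>2N_j$. The only other contribution is $\vartheta/4$, at $k=1$. Since $N_{j+1}\geq4N_j$, it follows that $0\leq\psi(k)\leq\min\{1,3/k\}$ for $k\geq1$. Using $t_{j+1}<2N_j$, we conclude that
\begin{equation}\label{e:psi}
h(\bar g_k)\leq\psi(k)\quad\text{for all integers }k<t,\qquad h(\bar g_0)=\psi(0)=0.
\end{equation}
In the rest of the proof, $n$ and $n'$ range over $[0,t)$.

\emph{The operator $\B$.} Put $\varepsilon_n:=D\gamma_n/\eta$ and $\sigma_n:=\varepsilon_n(p_n+u)$. Choose $C_2$ so large that
\[\gamma_nm\leq1,\qquad D\gamma_n(68m+1)\leq2,\qquad\varepsilon_n\norm{p_n+u}^2\leq\tfrac18.\]
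The pair $(v,0)$ and the pairs $(p_n+v-\sigma_n,\sigma_n)$ form a monotone set. Indeed, $\ip{p_n-\sigma_n,\sigma_n}\geq\varepsilon_n/2-\varepsilon_n/8\geq0$, and for $n\neq n'$,
\[\ip{p_n-p_{n'},\sigma_n-\sigma_{n'}}=\frac{\varepsilon_n+\varepsilon_{n'}}2\norm{p_n-p_{n'}}^2\geq\frac{\varepsilon_n+\varepsilon_{n'}}4\geq\norm{\sigma_n-\sigma_{n'}}^2.\]
Let $\B$ be a maximal monotone extension, with $\B=0$ if all $\gamma_n$ vanish.

\emph{The free bases.} For each $n$ and each free base used in $T$, we prescribe an input $a$ and an output $b$.
\begin{itemize}
\item In Step~1, $a=r_n$, and $b$ is $v$, $e_n$ or $w^i_n$, respectively.
\item In $(T_3)$, $(a,b)$ is the pair of the test, evaluated at $Z=(r_n,v,e_n,w_n,r_{n+1},v,e_{n+1},w_{n+1})$.
\item In Step~3, for $i\geq3$, $a$ is the $i$-th entry of this tuple and $b=r_n$. For $i=2$,
\[a=v-D\gamma_n(p_n+u),\qquad b=r_n+D\gamma_n\big((68m+1)r_n-p_n+u\big).\]
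\end{itemize}
In all cases but the last, $\norm a=\norm b$. For $(T_3)$ this holds because each listed pair $(X,Y)$ is orthogonal. In the last case, put $s:=D\gamma_n(68m+1)\in[0,2]$. As $v,p_n,r_n$ are orthogonal,
\[\norm a^2-\norm b^2=276mD\gamma_n-2s-s^2\geq2s-s^2\geq0.\]

\emph{The pieces of $\A$.} We use the \emph{labels} $0$, $v$, $2v$ and $ir_n$, where $i$ is the index of a free base used in $T$. To each label $\omega$ we attach a set $\mathcal A_\omega$ of pairs:
\begin{align*}
\mathcal A_0&:\quad(v,0),\quad\big(p_n+68m\gamma r_n,\ (1+\gamma)r_n-2\gamma p_n\big)&&\text{for all $n$ and }\gamma\in\{0,\gamma_n\};\\
\mathcal A_v&:\quad(p_n,0),\quad(p_n+e_n,0),\quad\big(p_n,\ell(w_n,w_{n+1})\big)&&\text{for all $n$ and }\ell\in\mathcal L;\\
\mathcal A_{2v}&:\quad(p_n+e_n,0),\quad\big(p_n+e_n,h(w_n)-r_n\big)&&\text{for all }n;\\
\mathcal A_{ir_n}&:\quad(p_n,0),\quad\big(p_n+\tfrac{a+b}2,\tfrac{a-b}2\big)&&\text{with $(a,b)$ as prescribed for $i,n$}.
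\end{align*}
Each of these sets is monotone. For $\mathcal A_{ir_n}$ this is the inequality $\norm a\geq\norm b$. For $\mathcal A_v$, the products to be checked are either $0$ or of the form $-\ell(\bar g_k,\bar g_{k+1})\geq0$. For $\mathcal A_{2v}$ it follows from
\[\ip{(p_{n'}+e_{n'})-(p_n+e_n),\,h(w_{n'})-r_{n'}}=\psi(n'-n)-h(\bar g_{n'-n})\geq0,\]
which holds by \eqref{e:psi}.

In $\mathcal A_0$, the product with $(v,0)$ is $68m\gamma(1+\gamma)-2\gamma\norm{p_n}^2\geq0$. For two other pairs, with parameters $(n,\gamma)$ and $(n',\gamma')$, put
\[\Delta p:=p_n-p_{n'},\quad\Delta r:=r_n-r_{n'},\quad\bar p:=\gamma p_n-\gamma'p_{n'},\quad\bar r:=\gamma r_n-\gamma'r_{n'}.\]
Since $\psi$ is odd, $\ip{\Delta p,\Delta r}=\ip{\bar p,\bar r}=0$. The product to be checked is therefore
\[\ip{\Delta p+68m\bar r,\ \Delta r+\bar r-2\bar p}=\ip{\Delta p,\bar r}-(\gamma+\gamma')\norm{\Delta p}^2+34m(\gamma+\gamma')\norm{\Delta r}^2+68m\norm{\bar r}^2.\]
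For $n=n'$ only the last summand remains. For $n\neq n'$, the bound $|\psi|\leq1$ and \eqref{e:sep} show that the sum is at least $(\gamma+\gamma')(-1-16m+17m)\geq0$.

\emph{The choice of $K$.} Let $\mathcal A$ be the union of the translates $\mathcal A_\omega+(K\omega,K\omega)$. Define
\[|a|_*:=\max\Big\{\norm a,\ \sup_{k\in\Z}|\ip{p_k,a}|\Big\}.\]
This norm equals $1$ at each of $r_k,v,e_k,w_k^i$. Also $|p_k|_*\leq4m$ and $|u|_*=138m$. Since $\gamma_nm\leq1$, inspection of the four lists shows that each pair in $\mathcal A$ with label $\omega$ has the form
\[(p_*+K\omega+a,\ K\omega+a^*),\qquad p_*\in\{0\}\cup\{p_k:k\in\Z\},\qquad|a|_*,|a^*|_*,|\omega|_*\leq C_3.\]
Here $C_3$ can be computed from $d,\mathcal L,h,g^\circ$ alone. In particular, it depends neither on $m$ nor on $K$. By \eqref{e:sep}, distinct labels have squared distance at least $1/2$. The monotonicity product of two pairs with distinct labels is thus at least
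\[\tfrac12K^2-4C_3(K+1)-8C_3^2K-4C_3^2\ \geq\ \tfrac12K^2-20C_3^2K.\]
We fix $K:=40C_3^2$. Then $\mathcal A$ is monotone, and we let $\A$ be a maximal monotone extension. The point $q=v$ is a common zero of $\A$ and $\B$.

\emph{Evaluation of $T$.} If $(a,a^*)\in\mathcal A_\omega$, then $R(a+a^*+2K\omega)=a-a^*$. The pairs in $\mathcal A_0$ with $\gamma=0$ give $J^\A\xi_n=p_n$ and $R\xi_n=\xi_{n+1}$.

Let $n<t-1$ and $x=\xi_n$. The sets $\mathcal A_{ir_n}$ and $\mathcal A_{ir_{n+1}}$ show that Step~1 produces the tuple $Z$ above. The sets $\mathcal A_v$, $\mathcal A_{2v}$ and $\mathcal A_{ir_n}$ show that the defects in $(T_1)$, $(T_2)$ and $(T_3)$, respectively, vanish. By the choice of $\B$ we have $\rho_0=\sigma_n$. Hence
\[\widehat p=p_n-\gamma_n(p_n+u),\qquad\widehat Z_2=v-D\gamma_n(p_n+u),\qquad\widehat Z_i=Z_i\quad(i\neq2).\]
The outputs prescribed for Step~3 give
\[y=r_n+\gamma_n\big((68m+1)r_n-p_n+u\big).\]
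So $\widehat p+y$ is the sum of the two entries of the pair in $\mathcal A_0$ with parameters $(n,\gamma_n)$. We conclude that
\[T\xi_n=p_n+68m\gamma_nr_n-y=\xi_{n+1}+\gamma_n(\xi_{n+1}-u).\qedhere\]
\end{proof}

If $\gamma_n=\alpha/(1-\alpha)$, the last identity says that $\alpha u+(1-\alpha)T\xi_n=\xi_{n+1}$. So $(\xi_n)$ is an orbit of \eqref{HT} once the weights are small. The first weights may be too large, and we deal with them by adding one dimension.

\begin{proof}[Proof of Theorem~\ref{t:main}$(c)$ and $(d)$]
Choose $n_0\geq2$ such that
\[\gamma_n:=\frac{\alpha_{n+n_0}}{1-\alpha_{n+n_0}}\leq\frac1{C_2m^2}\qquad(n\geq0).\]
Let $H_0,\A_0,\B_0,u_0,(\xi_n)$ be given by Proposition~\ref{p:orbit}, translated so that $q=0$. With $N:=140m$ we have $\norm{u_0},\norm{\xi_n}\leq N$. Put $H:=H_0\oplus\R$ and $u:=(u_0,0)$.

If both resolvents are replaced by the translation $x\mapsto x-(0,1)$, then each subterm of $T$ becomes a translation along the last coordinate. By the formula $Tx=\widehat p-\widetilde r$, the term $T$ itself becomes $x\mapsto x-(0,2+\eta/D)$. Let $C_4$ bound the lengths of these translations and the Lipschitz constants of all subterms. Put
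\[\Pi:=\prod_{n<n_0}(1-\alpha_n),\qquad G:=\frac{3C_4N^2}\Pi,\qquad b:=\frac{G+C_4}{\alpha_{n_0-1}}.\]
Consider the two monotone sets
\begin{gather*}
\big\{((a,s),(a^*,0)):(a,a^*)\in\A_0,\ \norm{a^*}\leq C_4N,\ s\leq b\big\},\\
\big\{((a',s'),(0,1)):\norm{a'}\leq3N/\Pi,\ s'\geq b+G\big\}.
\end{gather*}
Their union is monotone, because $\ip{a,a^*}-\ip{a',a^*}+s'-s\geq0-G+G=0$. Let $\A$ be a maximal monotone extension, and obtain $\B$ from $\B_0$ in the same way. Then $0\in S$.

Put $x_{n_0}:=(\xi_0,b)$, and define $x_n=(z_n,\sigma_n)$ for $n<n_0$ backwards by
\[z_n:=u_0+\frac{z_{n+1}-u_0}{1-\alpha_n},\qquad\sigma_n:=2+\frac\eta D+\frac{\sigma_{n+1}}{1-\alpha_n}.\]
For $n<n_0$ we have $\norm{z_n}\leq3N/\Pi$ and $\sigma_n\geq b+G+C_4$. By induction on subterms, every resolvent call in $Tx_n$ is then answered by the second set. Hence $x_0,\dots,x_{n_0}$ obey \eqref{HT}, and $\sigma_n-\sigma_{n+1}\geq2$.

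At a point $(\xi_i,s)$ with $0\leq s\leq b$, every call is answered by the first set. Indeed, each subterm has last coordinate $s$, and its first coordinate is its value at $\xi_i$ in $H_0$, which has norm at most $C_4N$. The iteration therefore continues with $x_{n_0+i}=(\xi_i,\sigma_{n_0+i})$ and $0\leq\sigma_{n_0+i}\leq b$ for $i<t$. Since $n_0\geq2$, we obtain
\begin{equation}\label{e:slow}
\norm{x_{n+1}-x_n}\geq2\quad\text{and}\quad\|x_n-J^\A x_n\|=1\qquad\text{for all $n\in\N$ with }n\leq t.
\end{equation}
If $\tau(m)=\infty$, this is $(d)$.

For $\alpha_n=1/(n+2)$ we can take $n_0:=2C_2m^2$, and then $\Pi=\alpha_{n_0-1}=1/(n_0+1)$. Thus $G\leq Cm^4$, $b\leq Cm^6$ and $\sigma_0\leq(b+3n_0)/\Pi\leq Cm^8$. If $c$ is large, dilation by $1/(cm^8)$ normalizes the instance. Since $t\geq2^{\tau(m)}-1$, \eqref{e:slow} gives $(c)$.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{t:intro}]
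Part $(i)$ is Proposition~\ref{p:computable}.

$(ii)$ If $T$ is convergent, the search in Proposition~\ref{p:computable} takes at least $\kappa_T(k)$ steps, and its time is elementary in $k+\kappa_T(k)$. Since $\kappa_T$ is nondecreasing, it is elementarily equivalent to the running time of this search.

Conversely, let $G$ be the running time of a Turing machine that halts on every input. Take a counter machine which simulates it on the inputs $0,1,2,\dots$ and visits a marked state once after each computation. Then $G(k)\leq\tau(k+1)\leq E(k+G(k))$ for an elementary $E$. By Theorem~\ref{t:main} the attached term is convergent, and
\[G(k)\leq\kappa_T(c(k+1)^8),\qquad\kappa_T(k)\leq cL(k)^2.\]
So $\kappa_T$ and $G$ are elementarily equivalent.

$(iii)$ We may assume that $G$ is nondecreasing. Take a machine which, for $m=1,2,\dots$, computes $G((m+1)^9)$ in a counter, empties that counter, and visits a marked state. Its term is convergent. Let $k$ be so large that $cm^8\leq k<c(m+1)^8$ for some $m\geq c$. Then $1/(cm^8)>1/(k+1)$. By Theorem~\ref{t:main}$(c)$, both $\kappa_T(k)$ and $\Gamma(k,\suc)$ are at least $2^{\tau(m)}>G((m+1)^9)\geq G(k)$.

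$(iv)$ Take a machine which inspects all finite strings in turn. It visits a marked state after each string which is not a proof of a contradiction in the theory, and it enters an unmarked loop if it finds such a proof. The theory is consistent, so the attached term is convergent by Theorem~\ref{t:main}$(b)$. By part $(d)$, ZFC proves that the convergence of this term implies the consistency of the theory. G\"odel's second incompleteness theorem gives the result.

The last assertions of the theorem are parts $(a)$ and $(b)$ of Theorem~\ref{t:main}.
\end{proof}

\begin{remark}
Suppose that $\tau$ is finite everywhere. Then the attached term has a uniform rate of metastability which is primitive recursive in the sense of Kleene if and only if $\tau$ is primitive recursive. Indeed, the rate in Theorem~\ref{t:main}$(b)$ is primitive recursive in $\tau$. Conversely, $\tau(m)$ can be found by a search bounded by $\Gamma(cm^8,\suc)$.
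\end{remark}

\section{A variant without an anchor}\label{s:plain}

In the lower bound, the second operator served only to compensate for the anchor. Let $T_0$ be the term \eqref{e:T} with $J^\B$ replaced by the identity. It is a rational affine expression in the single nonexpansive map $R$. For a proper lower semicontinuous convex function $\varphi$, write $R_\varphi:=2\operatorname{prox}_\varphi-\Id$.

\begin{theorem}\label{t:plain}
Suppose that $\tau$ is finite everywhere. Let $R:H\to H$ be nonexpansive with a fixed point $q$, and let $x_{n+1}=T_0x_n$.
\begin{enumerate}[$(i)$]
\item The sequence $(x_n)$ converges weakly to a fixed point of $R$, and $\norm{x_n-Rx_n}\to0$. If $\norm{x_0-q}\leq1$, then for every $k$ there is $n\leq cL(k)^2$ with $\norm{x_n-Rx_n}\leq2/(k+1)$.
\item For every $m\geq1$ one can choose $H,R,q,x_0$ with $\norm{x_0-q}\leq1$ and
\[\norm{x_n-Rx_n}=\frac2{\sqrt{5m}}\qquad\text{for all }n<2^{\tau(m)}-1.\]
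Moreover, $R$ can be taken of the form $R_{\varphi_2}R_{\varphi_1}$, with $\varphi_1,\varphi_2$ proper, lower semicontinuous and convex.
\end{enumerate}
\end{theorem}
\begin{proof}
$(i)$ Write $R=2J^\A-\Id$, take $\B=0$, and normalize. Lemma~\ref{l:descent} gives $\sum_n\Lambda(x_n)\leq C_1$. By Corollary~\ref{c:sound}, $\res(x_n)\to0$. The stated bound follows by applying that corollary to one of the first $C_1L(k)$ blocks of length $L(k)$. The sequence is Fej\'er monotone with respect to the fixed points of $R$, and by demiclosedness its weak cluster points are fixed points. Hence it converges weakly \cite[Chapter~5]{BC}.

$(ii)$ The first assertion is Proposition~\ref{p:orbit} with $\gamma_n=0$, followed by a dilation. For the second, let $\varphi_1$ be the Fitzpatrick function \cite{Fit} of the operator $\A$ so obtained:
\[\varphi_1(z,z^*):=\sup_{(a,a^*)\in\A}\big(\ip{z,a^*}+\ip{a,z^*}-\ip{a,a^*}\big),\qquad(z,z^*)\in H\times H.\]
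At a point $(a,a^*)\in\A$, monotonicity shows that the supremum is attained by that same point. Hence $(a^*,a)\in\partial\varphi_1(a,a^*)$. This gives
\[\operatorname{prox}_{\varphi_1}(x,x)=(J^\A x,x-J^\A x),\qquad R_{\varphi_1}(x,x)=(Rx,-Rx).\]
Let $\varphi_2$ be the indicator function of $H\times\{0\}$. Then $R_{\varphi_2}R_{\varphi_1}(x,x)=(Rx,Rx)$. So the example is reproduced on the diagonal with all distances multiplied by $\sqrt2$, and a further dilation finishes the proof.
\end{proof}

If $x$ is a fixed point of $R_{\varphi_2}R_{\varphi_1}$, then $\operatorname{prox}_{\varphi_1}(x)$ minimizes $\varphi_1+\varphi_2$. Thus, when it is measured by the fixed point residual, arbitrarily high computable complexity already occurs among proximal splitting methods with constant coefficients for two convex functions.

\section{Final remarks}\label{s:final}

Theorem~\ref{t:intro} shows that the existence of effective uniform bounds, and their low complexity, have different sources. Within the class \eqref{HT}, with the weights $1/(n+2)$, computable uniform bounds follow from the mere truth of the convergence theorem. Primitive recursive bounds, such as those of \cite{DP}, depend on additional features of the method. Quasi-nonexpansiveness, the correct fixed point set, and strong convergence under $(C_1)$ and $(C_2)$ do not together provide them.

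Parts $(b)$ and $(d)$ of Theorem~\ref{t:main} also reduce the totality problem for Turing machines to the convergence of terms. The set of convergent terms is therefore $\Pi^0_2$-hard, and in particular it is not recursively enumerable. So no sound system of finite, mechanically checkable certificates covers all convergent terms, although the worst-case questions of Proposition~\ref{p:computable} are decidable for each finite number of iterations.

The terms constructed here are not meant for practical use, and our lower bounds say nothing against \eqref{MAR} itself. Negative coefficients are essential. Without them a term is nonexpansive, and the primitive recursive analysis of Halpern's iteration in \cite{K11} applies. Our worst cases range over all Hilbert spaces, and we have not determined what happens in a fixed finite dimension. We also leave open whether Theorem~\ref{t:intro}$(iii)$ remains true when the instances of the anchored common zero problem are restricted to subdifferentials or to normal cones.

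\end{document}
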